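# Estimating local clustering coefficients below the Monte Carlo cost using VC-dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** De Lima, da Silva and Vignatti associate with a graph the range space formed by the edge sets of its neighborhoods. They use its VC-dimension $d$ to save a logarithmic factor when estimating local clustering coefficients. We ask whether a small $d$ can also reduce the $1/\varepsilon^2$ cost of sampling, and show that it can. In a $\Delta$-regular graph on $n$ vertices, all coefficients can be estimated within $\varepsilon$ using $\tilde{\mathcal O}(n/\varepsilon+n\Delta^{-1/(d+1)}/\varepsilon^2)$ queries. For $\Delta\ge\varepsilon^{-(d+1)}$ this is $\tilde{\mathcal O}(n/\varepsilon)$, compared with $\tilde{\mathcal O}(n/\varepsilon^2)$ for wedge sampling, and it is optimal up to logarithmic factors. For $d\geq 4$, the exponent $1/(d+1)$ cannot be raised above $1/(d-3)$. A second algorithm runs in time $\tilde{\mathcal O}(n/\varepsilon^{4/3})$ for large degrees. The results extend to graphs in which adjacent vertices have comparable degrees, and we prove that they fail without such a condition.

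**Keywords:** clustering coefficient · VC-dimension · sublinear algorithms · variance reduction.

## 1 Introduction

The *local clustering coefficient* $l(v)$ of Watts and Strogatz [16] is the fraction of pairs of neighbors of $v$ that are adjacent. In large networks it is usually estimated by *wedge sampling*. Testing $\mathcal O(\varepsilon^{-2}\log n)$ random pairs of neighbors at each vertex gives all $n$ coefficients within $\varepsilon$.

De Lima, da Silva and Vignatti [9] study this problem through a range space. Its points are the edges of the graph $G$, and it has one range $\tau_v$ for each vertex $v$, consisting of the edges between neighbors of $v$. Its VC-dimension, $\mathrm{VCDim}(G)$, replaces the $\log n$ of a union bound. Used in this way, the dimension saves at most a logarithmic factor, and the factor $1/\varepsilon^2$ remains.

We ask the following question: *does a small $\mathrm{VCDim}(G)$ lower the exponent of $1/\varepsilon$?* Estimating the bias of a single coin already costs $1/\varepsilon^2$, so any gain has to come from sharing work among the vertices. We show that this sharing can give a quadratic saving, even when the graph is sparse and no two ranges are nearly equal.

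### 1.1 Related Works

Wedge sampling was analyzed by Schank and Wagner (2005) [12] and by Seshadhri, Pinar and Kolda (2013) [13]. To our knowledge, its $\tilde{\mathcal O}(n/\varepsilon^2)$ cost is the best previous sublinear bound for estimating all coefficients, even on regular graphs of bounded VC-dimension.

The algorithm of [9] achieves relative error $\varepsilon$ at vertices lying in at least $pm$ triangles, where $m$ is the number of edges and $p$ is a constant. In a $\Delta$-regular graph no vertex qualifies unless $\Delta>pn$, and then the cost is again of order $n/\varepsilon^2$ or more. Sarpe and Gionis (2025) [10] extend the method to averages over a partition of the vertices. They refine the dimension bound and reduce the variance, but their sample bound remains proportional to $1/\varepsilon^2$. Tětek and Thorup (2022) [15] obtain terms linear in $1/\varepsilon$ for counting edges and, under a stronger oracle, for the total number of triangles. Streaming versions of the problem are studied in [8, 4].

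Several of our tools are known. Estimating an expectation through its difference from a nearby one is the method of control variates, developed for families of integrals by Heinrich [7]. Grouping ranges by their traces on a random sample comes from Dudley's packing argument [5]. Björklund and Lingas (2001) [3] compute matrix products from differences between similar rows, and Anand, van den Brand and McCarty (2025) [1] analyze that method under bounded VC-dimension. Both read the entire matrix. Random vertex ranks were used for local triangle counting by Becchetti et al. (2008) [2]. Hiding bits in degree-preserving edge switches is a standard lower bound device, see Eden and Rosenbaum (2018) [6].

### 1.2 Our Results

For $\Delta$-regular graphs with $\mathrm{VCDim}(G)\le d$, the cost of estimating every $l(v)$ within $\varepsilon$ satisfies the following bounds.

| Measure | Bound | Statement |
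|---|---|---|
| Queries | $\tilde{\mathcal O}\big(n/\varepsilon+n\Delta^{-1/(d+1)}/\varepsilon^{2}\big)$ | Theorem 2 |
| Time | $\tilde{\mathcal O}\big(n/\varepsilon^{4/3}+n\Delta^{-1/(3d+3)}/\varepsilon^{2}\big)$ | Theorem 3 |
| Queries, $d\ge1$ | $\Omega\big(\min\{n\Delta,\ n/\varepsilon\}\big)$ | Theorem 4 |
| Queries, $d\ge4$ | $\Omega\big(\min\{n\Delta,\ n\Delta^{-1/(d-3)}/\varepsilon^{2}\}\big)$ | Theorem 4 |

Here $\tilde{\mathcal O}$ hides factors polylogarithmic in $n$, $1/\varepsilon$ and the inverse failure probability. No hidden constant depends on $d$. The term $n\Delta$ is the cost of reading the whole graph.

Thus the query complexity is $\tilde\Theta(n/\varepsilon)$ when $\Delta\ge\varepsilon^{-(d+1)}$. At the other extreme, taking $d\ge\lg\Delta+3$ shows that, without a bound on the dimension, no sublinear algorithm beats wedge sampling by more than a logarithmic factor.

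Corollary 1 extends the upper bounds to graphs in which adjacent vertices have comparable degrees. Theorem 5 shows that, without this condition, $\Omega(n/\varepsilon^2)$ queries are needed even for $d=2$ and arbitrarily large minimum degree.

## 2 Preliminaries

This section fixes the access model and collects the standard facts that we use.

### 2.1 Graphs and Local Clustering Coefficient

Let $G=(V,E)$ be a simple graph with $V=\{1,\dots,n\}$. We write $N_v$ for the neighborhood of $v$, $\delta_v$ for its degree and $T_v$ for the number of triangles containing it. Thus $l(v)=T_v/\binom{\delta_v}{2}$ when $\delta_v\geq 2$. Let $c(u,v)=|N_u\cap N_v|$, and let $[u\sim v]$ be the indicator of adjacency.

An algorithm may query the degree of a vertex, its $i$-th neighbor, or the adjacency of a pair. A query, or a draw of a uniform or geometric random variable, takes unit time. Unless stated otherwise, an upper bound $\Delta$ on the degrees is given.

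**Definition 1.** An *$\varepsilon$-estimate* for $G$ is a vector $(\tilde T_v)_{v\in V}$ with $|\tilde T_v-T_v|\le\varepsilon\Delta^2$ for every $v$.

An $\varepsilon$-estimate determines $l(v)$ within $4\varepsilon(\Delta/\delta_v)^2$. In a $\Delta$-regular graph this is $4\varepsilon$.

We view each adjacency list as $\Delta$ slots. Unused slots, which may be in any position, hold an isolated dummy vertex $\bot$. A *step* $x\to a$ returns the content $a$ of a uniform slot of $x$, and a step from $\bot$ returns $\bot$. A *walk* from $x$ consists of two steps $x\to a\to b$. Each pair $(a,b)$ with $a\in N_x$ and $b\in N_a$ has probability exactly $1/\Delta^2$.

### 2.2 Sampling and VC-dimension

**Definition 2 (see [9]).** Let $\tau_v$ be the set of edges with both endpoints in $N_v$. The *traces* on a set $S\subseteq E$ are the sets $S\cap\tau_v$, for $v\in V$. The set $S$ is *shattered* if all its subsets are traces, and $\mathrm{VCDim}(G)$ is the largest size of a shattered set.

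Our algorithms receive an integer $d\ge1$ with $\mathrm{VCDim}(G)\le d$.

**Theorem 1 (Sauer [11], Shelah [14]).** *A range space of VC-dimension at most $d$ has at most $\sum_{j\le d}\binom sj$ traces on a set of $s$ points.*

If $s\le Cx$ with $x\ge1$, this sum is at most $\sum_{j\le d}(Cx)^j/j!\le e^Cx^d$.

*Remark 1.* If the neighborhoods $N_v$ have VC-dimension $d'\ge1$, then $\mathrm{VCDim}(G)<5d'$. Indeed, $s\ge 5d'$ shattered edges have at most $2s$ endpoints, so Theorem 1 would give $2^s\le(2es/d')^{d'}$, which is false. Hence $d$ is bounded for interval graphs and unit disk graphs, for example. Our algorithms need no geometric representation of such graphs.

*Remark 2.* The bound $\mathrm{VCDim}(G)\le2$ stated for planar graphs in [9, Corollary 2] is not correct, and we do not use it. Take the hexagon $u,a,x,b,y,c$ with chords $ba,bu,bc$, and attach pendant vertices $a'$ to $a$ and $c'$ to $c$. This graph is outerplanar, so adding a vertex $z$ adjacent to all the others gives a planar graph. The ranges of $u,x,y,b,a',a,c',z$ produce all eight traces on $\{za,zb,zc\}$.

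We use the Chernoff bounds in the following form. If $X$ is binomial with mean $\mu\le M$, then $\Pr(X>2M)\le e^{-M/3}$ and $\Pr(X<\mu/2)\le e^{-\mu/8}$. In the next lemma, cost means either queries or time.

**Lemma 1.** *Suppose a procedure starts with a random stage that is* good *with probability at least $0.9$. Suppose that, conditioned on any good outcome, it has expected cost at most $B$ and returns, for each $v$, a value with mean $2T_v$ and variance at most $\varepsilon^2\Delta^4/4$. Then an $\varepsilon$-estimate can be found with probability at least $1-\delta$ at worst-case cost $\tilde{\mathcal O}(B+n)$.*

*Proof.* Halve the outputs, and abort with output zero if the cost exceeds $20B$. By the inequalities of Markov and Chebyshev, a fixed vertex has error above $\varepsilon\Delta^2$ with probability at most $0.1+1/20+1/16<1/4$. Take coordinatewise medians of $\mathcal O(\log(2n/\delta))$ independent runs. □

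For a walk $v\to a\to b$, the value $\Delta^2[v\sim b]$ has mean $2T_v$ and variance at most $\Delta^4$. Averaging $\lceil4/\varepsilon^2\rceil$ such values and applying Lemma 1 recovers the $\tilde{\mathcal O}(n/\varepsilon^2)$ bound of wedge sampling.

## 3 Estimation for All Local Clustering Coefficients

A first idea is to group vertices with nearly equal ranges, estimate one range per group accurately, and sample only the differences. In sparse graphs there may be nothing to group. In the line graph of a regular graph of large girth, for example, each range consists of two cliques, and two distinct ranges share at most half of their edges.

We therefore let a vertex have different representatives in different parts of its neighborhood. We first describe these representatives, then the two algorithms, and finally the lower bounds.

### 3.1 Local Representatives and VC-Dimension

Let $L=\lceil32\ln(10n)\rceil$, and let $k$ be an integer with $L\le k\le\Delta$. Give every vertex an independent uniform *rank* in $[0,1]$. The set $R$ of *pivots* consists of the vertices of rank at most $k/\Delta$. Write
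$$R_x=R\cap N_x,\qquad R_{xu}=R\cap N_x\cap N_u .$$
Reading the adjacency lists of the pivots reveals all of these sets.

**Lemma 2.** *With probability at least $0.98$, the following hold for all $x\in V$ and $u,v\in V\cup\{\bot\}$.*

*(i) $|R|\le100nk/\Delta$ and $|R_x|\le2k$.*

*(ii) If $R_{xu}=R_{xv}$, then $|N_x\cap(N_u\triangle N_v)|\le L\Delta/k$.*

*(iii) If $R_{xu}\ne\emptyset$, then $c(x,u)\le|R_{xu}|\,L\Delta/k$.*

*(iv) If $c(x,u)\ge1$, then at most $2L\Delta/c(x,u)$ neighbors of $x$ have rank at most the least rank in $N_x\cap N_u$.*

*Proof.* The bound on $|R|$ fails with probability at most $0.01$ by Markov's inequality. Each bound on $|R_x|$ fails with probability at most $e^{-L/3}$.

For (ii), a fixed set of more than $L\Delta/k$ vertices avoids $R$ with probability at most $e^{-L}$.

Item (iii) is immediate if $c(x,u)\le L\Delta/k$. Otherwise $|R_{xu}|\ge kc(x,u)/(2\Delta)$, except with probability $e^{-L/8}$.

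For (iv), let $t=L/c(x,u)$. The claim is trivial if $t\ge1$. Otherwise some common neighbor has rank at most $t$, except with probability $e^{-L}$. Since $t\Delta\ge L$, at most $2t\Delta$ neighbors of $x$ have rank at most $t$, except with probability $e^{-L/3}$.

Apart from the first event, we have listed at most $8n^3$ failure events, each of probability at most $e^{-L/8}\le(10n)^{-4}$. □

We call the ranks *good* if (i)–(iv) hold, and we fix good ranks from now on. Reading the lists of the pivots then costs $\mathcal O(nk)$.

**Definition 3.** The *representative of $v$ at $x$*, denoted $v^x$, is $\bot$ if $R_{xv}=\emptyset$. Otherwise it is the least $u\in V$ with $R_{xu}=R_{xv}$.

Neither $v$ nor $v^x$ is required to be adjacent to $x$. Hence every representative can be computed without further queries. By (ii), for all $x$ and $v$, a step $x\to a$ satisfies
$$\Pr\big([v\sim a]\ne[v^x\sim a]\big)\le L/k.\tag{1}$$

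**Lemma 3.** *For each $x$, the vertices of $N_x$ have at most $e^2k^d$ distinct representatives at $x$.*

*Proof.* For $v\in N_x$ and $r\in R_x$, we have $r\in R_{xv}$ if and only if $\{x,r\}\in\tau_v$. So $v^x$ is determined by the trace of $\tau_v$ on a fixed set of at most $2k$ edges. Apply Theorem 1. □

Let $w(a,v)=1/|R_{av}|$ if $R_{av}\neq\emptyset$, and $w(a,v)=0$ otherwise. Define $g(a,v)=w(a,v)\,c(a,v^a)$. By Definition 3 and (iii),
$$c(a,v^a)=|R_{av}|\,g(a,v),\qquad 0\le g(a,v)\le L\Delta/k.\tag{2}$$

**Lemma 4.** *For every $v$ we have $2T_v=A_v+B_v+C_v$, where*
$$A_v=\sum_{a\in N_v}\sum_{b\in N_a}\big([v\sim b]-[v^a\sim b]\big),$$
$$B_v=\sum_{r\in R_v}\sum_{a\in N_r}\big([v\sim a]-[v^r\sim a]\big)\,g(a,v),$$
$$C_v=\sum_{r\in R_v}\sum_{a\in N_r}[v^r\sim a]\,g(a,v).$$

*Proof.* We have $2T_v=\sum_{a\in N_v}c(a,v)=A_v+\sum_{a\in N_v}c(a,v^a)$. By (2), the last sum equals
$$\sum_{a\in N_v}\sum_{r\in R_{av}}g(a,v)=\sum_{r\in R_v}\sum_{a\in N_r}[v\sim a]\,g(a,v)=B_v+C_v.\qquad\square$$

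The terms $A_v$ and $B_v$ are corrections whose summands are rarely nonzero. The main term $C_v$ depends on $v$ only through its pivots and representatives, so one query can serve many vertices.

### 3.2 An Algorithm with Few Queries

Algorithm 1 estimates the three terms separately. One round uses about as many queries as sampling one wedge per vertex, but its variance bound is smaller by a factor of about $k$.

**Algorithm 1:** fewQueriesEstimation$(G,\Delta,\varepsilon,k)$

1. Draw the ranks and read the lists of the pivots.
2. Perform $s=\lceil48L^3/(k\varepsilon^2)\rceil$ independent rounds of lines 3–5.
3. For each $v$, take a walk $v\to a\to b$ and set $\tilde A_v=\Delta^2([v\sim b]-[v^a\sim b])$.
4. For each $v$, set $\tilde B_v=0$. If $R_v\ne\emptyset$, choose $r\in R_v$ uniformly, take a step $r\to a$, and let $\sigma=[v\sim a]-[v^r\sim a]$. If $\sigma\ne0$, take $k$ independent steps $a\to b_i$ and set
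$$\tilde B_v=\sigma\,\Delta^2\,\frac{|R_v|}{k}\,w(a,v)\sum_{i=1}^k[v^a\sim b_i].$$
5. Set every $\tilde C_v$ to zero. For each pivot $r$:
   - Take one walk $r\to a\to b$.
   - Find $W=\{v\in N_r:v^r\sim a\}$, using one query for each distinct $v^r$.
   - For each $v\in W$, add $\Delta^2w(a,v)[v^a\sim b]$ to $\tilde C_v$, using one query for each distinct $v^a$.
6. For each $v$, return the average of $\tilde A_v+\tilde B_v+\tilde C_v$ over the rounds.

**Lemma 5.** *Given good ranks, the value returned for $v$ has mean $2T_v$ and variance at most $\varepsilon^2\Delta^4/4$.*

*Proof.* Consider one round. A step reaches each neighbor with probability $1/\Delta$, so $\tilde A_v,\tilde B_v,\tilde C_v$ have means $A_v,B_v,C_v$. The claim on the mean follows from Lemma 4. The three variables are independent, and we bound their variances in turn.

By (1), $\mathbb E[\tilde A_v^2]\le L\Delta^4/k$.

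In line 4, the event $\sigma\ne0$ has probability at most $L/k$, again by (1). Fix $r$ and $a$ for which it occurs. Since $r\in R_{av}$, the weight $w=w(a,v)$ lies in $(0,1]$. The sum $J=\sum_i[v^a\sim b_i]$ is binomial with mean $\mu=kc(a,v^a)/\Delta$, and $w\mu\le L$ by (2). Hence
$$\mathbb E[(wJ)^2]\le w^2(\mu+\mu^2)\le2L^2.$$
As $|\tilde B_v|\le2\Delta^2wJ$, we obtain $\mathbb E[\tilde B_v^2]\le8L^3\Delta^4/k$.

Different pivots contribute independently to $\tilde C_v$. Summing their second moments and using (2),
$$\operatorname{Var}(\tilde C_v)\le\Delta^2\sum_{r\in R_v}\sum_{a\in N_r}[v^r\sim a]\,w(a,v)^2c(a,v^a)\le\frac{L\Delta^3}{k}\sum_{r\in R_v}\sum_{a\in N_r}[v^r\sim a]\,w(a,v).$$
In the last double sum, the terms with $a\in N_v$ total at most $\sum_{a\in N_v}|R_{av}|w(a,v)\le\Delta$. By (ii), each $r$ has at most $L\Delta/k$ nonzero terms with $a\notin N_v$, so those terms total at most $2L\Delta$. Therefore $\operatorname{Var}(\tilde C_v)\le3L^2\Delta^4/k$.

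One round thus has variance at most $12L^3\Delta^4/k$. Averaging $s$ rounds gives the result. □

**Theorem 2.** *Let $G$ have maximum degree at most $\Delta$ and $\mathrm{VCDim}(G)\le d$. For $0<\varepsilon,\delta<1$, an $\varepsilon$-estimate can be computed with probability at least $1-\delta$ using*
$$\tilde{\mathcal O}\left(\frac n\varepsilon+\frac{n}{\varepsilon^2\Delta^{1/(d+1)}}\right)$$
*queries.*

*Proof.* Let $k=\lfloor\min\{1/\varepsilon,\Delta^{1/(d+1)}\}\rfloor$. It suffices to use $\tilde{\mathcal O}(n/(k\varepsilon^2))$ queries. If $k<L$, wedge sampling does so. Otherwise we run Algorithm 1 and bound its expected number of queries given good ranks.

Line 1 uses $\mathcal O(nk)$ queries, and $k\le1/(k\varepsilon^2)$. In each round, line 3 uses $\mathcal O(n)$ queries. Line 4 uses $\mathcal O(nL)$ in expectation, since the $k$ extra steps are taken with probability at most $L/k$.

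Now fix a pivot $r$ in line 5. By Lemma 3, finding $W$ takes at most $e^2k^d$ queries. By the same lemma, the vertices of $W\cap N_a$ have at most $e^2k^d$ representatives at $a$. We charge one further query to each vertex of $W\setminus N_a$. By (1), a given $v\in N_r$ lies in $W\setminus N_a$ with probability at most $L/k$. The expected cost of line 5 is therefore
$$\mathcal O\left(\frac{nk}{\Delta}\Big(k^d+\frac{L\Delta}{k}\Big)\right)=\mathcal O(nL),$$
because $k^{d+1}\le\Delta$.

The total is $\mathcal O(nk+snL)=\tilde{\mathcal O}(n/(k\varepsilon^2))$. Lemmas 1 and 5 complete the proof. □

### 3.3 An Algorithm with Small Running Time

Algorithm 1 saves queries, but it still updates the counters one vertex at a time. To save time, we cut each range into pieces that can be shared as a whole.

An *arc* is an ordered pair of adjacent vertices. Let $\vec\tau_v$ be the set of the $2T_v$ arcs inside $N_v$. For a pivot $r$, define the *piece*
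$$P(v,r)=\{(a,b)\in\vec\tau_v:\ r\text{ is the vertex of least rank in }R_{av}\}.$$
The pieces of $v$ are disjoint, and $P(v,r)$ is empty unless $r\in R_v$. Moreover, $P(v,r)$ is contained in the set $F_r$ of arcs starting in $N_r$, and $|F_r|\le\Delta^2$.

An arc $(a,b)\in\vec\tau_v$ lies in no piece only if $R_{av}=\emptyset$. In that case $c(a,v)\le L\Delta/k$, by (ii) with $u=\bot$. So at most $L\Delta^2/k$ arcs of $\vec\tau_v$ lie in no piece.

To *locate* an arc $(a,b)$ for $v$, we test whether it belongs to $\vec\tau_v$. If it does, we scan $R_a$ in rank order until we meet a neighbor of $v$ or exhaust the list. This identifies the piece containing the arc, if there is one. The time taken, $t_v(a,b)$, is always $\mathcal O(k)$, and it is $\mathcal O(1)$ outside $\vec\tau_v$. Inside $\vec\tau_v$ it is $\mathcal O(L\Delta/c(a,v))$ by (iv). Since exactly $c(a,v)$ arcs of $\vec\tau_v$ start at each $a\in N_v$,
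$$\sum_{(a,b)\in\vec\tau_v}t_v(a,b)=\mathcal O(L\Delta^2).\tag{3}$$

**Algorithm 2:** fastEstimation$(G,\Delta,\varepsilon,k)$

1. Draw the ranks, read the lists of the pivots, and sort every $R_x$ by rank. Set $K=\lceil24L/\varepsilon^2\rceil$ and $K'=\lceil K/k\rceil$.
2. Put each arc in $S$ independently with probability $k^2/\Delta^2$. For each $(a,b)\in S$ and each $v\in N_a$, locate $(a,b)$ for $v$.
3. For each pivot $r$ and each $v\in N_r$, let $\pi_r(v)$ be the least $u\in N_r$ with $S\cap P(u,r)=S\cap P(v,r)$.
4. For each pivot $r$, take $K$ walks from $r$. For each distinct value $u$ of $\pi_r$, store in an array $\Lambda(u,r)$ those last arcs of the walks that lie in $P(u,r)$, with repetitions.
5. For each $v$, let $\lambda_v=\sum_{r\in R_v}|\Lambda(\pi_r(v),r)|$. Call an entry of $\Lambda(\pi_r(v),r)$ *true* if it lies in $P(v,r)$, and *false* otherwise. Mark each of the $\lambda_v$ entries independently with probability $1/k$, and let $f_v$ be the number of marked false entries.
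6. For each $v$, take $K'$ walks from $v$. Let $h_v$ be the number whose last arc lies in $\vec\tau_v\setminus U_v$, where
$$U_v=\bigcup_{r\in R_v}\big(P(v,r)\cap P(\pi_r(v),r)\big).$$
7. For each $v$, return $\dfrac{\Delta^2}{K}(\lambda_v-kf_v)+\dfrac{\Delta^2}{K'}h_v$.

The random subsets in lines 2 and 5 are generated by geometric jumps, so unselected slots and entries are never visited. The sets $U_v$ are not constructed explicitly.

**Theorem 3.** *Under the hypotheses of Theorem 2, an $\varepsilon$-estimate can be computed with probability at least $1-\delta$ in time*
$$\tilde{\mathcal O}\left(\frac n{\varepsilon^{4/3}}+\frac{n}{\varepsilon^2\Delta^{1/(3d+3)}}\right).$$

*Proof.* Let $k=\lfloor\min\{\varepsilon^{-2/3},\Delta^{1/(3d+3)}\}\rfloor$. We aim for time $\tilde{\mathcal O}(n/(k\varepsilon^2))$, so as before we may assume $k\ge L$. We apply Lemma 1 to Algorithm 2, with lines 1 and 2 as the initial stage.

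*The initial stage.* Given good ranks, line 2 selects $nk^2/\Delta$ slots in expectation. By (3), it takes expected time $\mathcal O(Lnk^2)$. Call the stage good if the ranks are good, line 2 takes at most $100$ times this bound, and, for all pivots $r$ and all $u,v\in N_r$:

- $|S\cap F_r|\le2k^2$;
- $S\cap P(u,r)=S\cap P(v,r)$ implies $|P(u,r)\triangle P(v,r)|\le L\Delta^2/k^2$.

Given the ranks, each of these at most $2n^3$ conditions fails with probability at most $e^{-L/3}$. So the stage is good with probability at least $0.9$. Fix a good outcome. Since $|R_v|\le 2k$, every $v$ satisfies
$$\sum_{r\in R_v}|P(v,r)\triangle P(\pi_r(v),r)|\le\frac{2L\Delta^2}{k},\qquad|\vec\tau_v\setminus U_v|\le\frac{3L\Delta^2}{k}.\tag{4}$$

*Mean and variance.* The quantity $\lambda_v-kf_v$ is a sum of independent terms, one for each walk from a pivot in $R_v$. A walk that gives no entry contributes $0$.

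A true entry contributes $1$, and the expected number of true entries is $K|U_v|/\Delta^2\le K$. A false entry contributes $1-k$ with probability $1/k$, and $1$ otherwise. This contribution has mean zero and second moment $k-1$. By (4), the expected number of false entries is at most $2KL/k$.

The first summand in line 7 therefore has mean $|U_v|$ and variance at most $3L\Delta^4/K$. The second is independent of the first and has mean $2T_v-|U_v|$. By (4), its variance is at most $3L\Delta^4/(kK')\le3L\Delta^4/K$. So the output has mean $2T_v$ and variance at most $6L\Delta^4/K\le\varepsilon^2\Delta^4/4$.

*Running time.* Line 2 produces all the sets $S\cap P(v,r)$, and line 3 sorts them. Hence lines 1–3 take time $\tilde{\mathcal O}(nk^2)$.

For line 4, fix a pivot $r$. An arc $(a,b)$ belongs to $P(v,r)$ exactly when $\{a,b\}\in\tau_v$ and $r$ is the first $r'\in R_a$ with $\{a,r'\}\in\tau_v$. So $S\cap P(v,r)$ is determined by the trace of $\tau_v$ on the edges $\{a,b\}$ and $\{a,r'\}$, where $(a,b)\in S\cap F_r$ and $r'\in R_a$. There are at most $2k^2(2k+1)\le6k^3$ such edges. By Theorem 1, $\pi_r$ takes at most $e^6k^{3d}$ values. Line 4 thus takes time
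$$\mathcal O\left(\frac{nk}\Delta\cdot k^{3d}\cdot K\cdot k\right)=\mathcal O(nK/k),$$
because $k^{3d+3}\le\Delta$.

In line 5, accessing the arrays of $v$ takes time $\tilde{\mathcal O}(k)$. By (3), locating the marked true entries takes expected time $\frac{K}{k\Delta^2}\cdot\mathcal O(L\Delta^2)=\mathcal O(LK/k)$. There are at most $2KL/k^2$ marked false entries in expectation, and each costs $\mathcal O(k)$.

In line 6, locating the last arc $(a,b)$ of a walk takes expected time $\mathcal O(L)$, by (3). If the arc lies in $P(v,r)$, we must also test whether it lies in $P(\pi_r(v),r)$. This needs two pair queries and a scan of the same prefix of $R_a$, so it costs no more, up to a constant factor.

The total expected time is $\tilde{\mathcal O}(nk^2+nK/k)$. Since $k^3\le\varepsilon^{-2}$, this is $\tilde{\mathcal O}(n/(k\varepsilon^2))$. □

The global bound $\Delta$ can be replaced by a local one. Let $\Delta_v$ be the largest degree in $N_v\cup\{v\}$.

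**Corollary 1.** *Let $G$ have no isolated vertices and $\mathrm{VCDim}(G)\le d$. With probability at least $1-\delta$, every $T_v$ can be estimated within $\varepsilon\Delta_v^2$ using*
$$\tilde{\mathcal O}\Big(\frac n\varepsilon+\frac1{\varepsilon^2}\sum_v\delta_v^{-1/(d+1)}\Big)\ \text{queries,}\quad\text{or in time}\quad\tilde{\mathcal O}\Big(\frac n{\varepsilon^{4/3}}+\frac1{\varepsilon^2}\sum_v\delta_v^{-1/(3d+3)}\Big).$$
*In particular, $l(v)$ is obtained within $\mathcal O(\varepsilon)$ at every vertex whose neighbors have degree $\mathcal O(\delta_v)$.*

*Proof.* Query all degrees. For each power of two $D<2n$, let $G_D$ be the subgraph induced by the vertices of degree at most $D$. Taking an induced subgraph does not increase the VC-dimension, and we can access $G_D$ by reading deleted vertices as $\bot$.

Apply Theorem 2 or 3 to every $G_D$, with degree bound $D$ and total failure probability $\delta/2$. A vertex $v$ occurs in $\mathcal O(\log n)$ of these graphs, always with $D\ge\delta_v$. This gives the stated costs.

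For each $v$, sample $\lceil\varepsilon^{-1}\ln(2n/\delta)\rceil$ uniform neighbors. Let $D_v<2\Delta_v$ be the least power of two that bounds their degrees and $\delta_v$. With probability at least $1-\delta/2$, the sample of every $v$ meets its $\lceil\varepsilon\delta_v\rceil$ neighbors of largest degree. Then $G_{D_v}$ omits at most $\varepsilon\delta_v$ neighbors of $v$, and hence at most $\varepsilon\delta_v^2$ triangles at $v$. The estimate from $G_{D_v}$ therefore has error at most $5\varepsilon\Delta_v^2$. Replace $\varepsilon$ by $\varepsilon/5$. □

### 3.4 Lower Bounds

In this section $0<\varepsilon\le1/32$, and an algorithm must be correct at all vertices simultaneously with probability at least $2/3$. The bounds also hold if the algorithm may sample uniform edges, as in [9]. The degrees in our constructions are fixed in advance, so such a sample can be simulated by one neighbor query.

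Let $0<\rho\le1/2$ and $0<\gamma\le\rho/2$. A *$(\rho,\gamma)$-row* of length $h$ is obtained by choosing $\theta\in\{\rho,\rho-\gamma\}$ uniformly and then drawing $h$ independent bits of mean $\theta$.

**Lemma 6.** *If $h\ge1600\rho/\gamma^2$, estimating the sum of a $(\rho,\gamma)$-row within $\gamma h/4$ with probability at least $0.6$ requires reading $\Omega(\rho/\gamma^2)$ bits.*

*Proof.* By Chebyshev's inequality, the sum differs from $\theta h$ by less than $\gamma h/4$ with probability at least $0.99$. So the estimate identifies $\theta$ with probability at least $0.59$. The Kullback–Leibler divergence of a bit of mean $\rho-\gamma$ from one of mean $\rho$ is at most $\gamma^2/(\rho(1-\rho))\le2\gamma^2/\rho$. By Pinsker's inequality, $Q$ bits identify $\theta$ with probability at most $\frac12+\frac12\sqrt{Q\gamma^2/\rho}$. □

Given a binary $h\times h$ matrix $M$, we build a graph $H(M)$ on seven sets $X,X',Y,Y',Z,Z',Z''$ of $h$ vertices each. Place a complete bipartite graph on each of the pairs
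$$(Z,X),\quad(Z,Y),\quad(X',Z'),\quad(Z',Z''),\quad(Z'',Y').$$
If $M_{ij}=1$, add the edges $x_iy_j$ and $x'_iy'_j$. Otherwise add $x_iy'_j$ and $x'_iy_j$.

The graph $H(M)$ is $2h$-regular. We give the two alternative edges at a vertex the same slot, so any query can be answered by reading at most one entry of $M$. The triangles are exactly the triples $\{z,x_i,y_j\}$ with $z\in Z$ and $M_{ij}=1$. In particular,
$$T_{x_i}=h\sum_jM_{ij}.\tag{5}$$

**Claim.** *If $H(M)$ has a shattered set of $D\ge2$ edges, then $M$ or $M^\top$ has $D$ columns on which every nonzero binary pattern occurs in some row.*

*Proof.* A shattered set lies inside one range. So its edges all join $X$ to $Y$, or all join $Z$ to $Y$, or all join $Z$ to $X$. Edges of the first kind all belong to the same ranges, so two of them cannot be shattered. An edge $zy_j$ belongs exactly to the ranges $\tau_{x_i}$ with $M_{ij}=1$. Shattered edges of this kind therefore correspond to distinct columns of $M$ with the stated property. The third kind is symmetric. □

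**Theorem 4.** *Let $\Delta=2h$ and $n=7hq$, for positive integers $h$ and $q$. Computing an $\varepsilon$-estimate on $\Delta$-regular graphs with $n$ vertices and $\mathrm{VCDim}(G)\le d$ requires*

*(a) $\Omega(\min\{n\Delta,\ n/\varepsilon\})$ queries if $d\ge1$;*

*(b) $\Omega(\min\{n\Delta,\ n\Delta^{-1/(d-3)}/\varepsilon^2\})$ queries if $d\ge4$.*

*Proof.* Our inputs are disjoint unions of $q$ graphs $H(M)$. Any shattered set lies within one of them and is shattered there. Suppose that the algorithm makes at most $Q$ queries.

(a) Let $t=\lfloor8\varepsilon h\rfloor+1\le h$. In the first input, all matrices are zero. In the second, one of the $qh$ rows is chosen uniformly and receives $t$ ones in uniformly chosen positions. By the Claim, both inputs have VC-dimension at most $1$.

By (5), one triangle count differs between the inputs by $ht>2\varepsilon\Delta^2$, so no output is correct for both. Hence the run on the first input must read a modified position with probability at least $1/3$. Each position is modified with probability $t/(qh^2)$. So $Q\ge qh^2/(3t)$, which proves (a).

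(b) Set
$$\rho=\tfrac12h^{-1/(d-3)},\qquad\gamma=\max\big\{16\varepsilon,\ 40\sqrt{\rho/h}\big\}.$$
Then $\rho/\gamma^2=\Theta(\min\{\rho/\varepsilon^2,h\})$, and we must show $Q=\Omega(n\rho/\gamma^2)$.

If $\gamma>\rho/2$, then $\rho<32\varepsilon$ or $\rho h<6400$. In the first case $\rho/\varepsilon^2<32/\varepsilon$. In the second, $\min\{\rho/\varepsilon^2,h\}\le\sqrt{\rho h}/\varepsilon<80/\varepsilon$. Either way the bound follows from (a), so assume $\gamma\le\rho/2$.

Let $M$ have independent $(\rho,\gamma)$-rows, and put $D=d+1$. Apply the Claim to the $\binom D2$ patterns with exactly $D-2$ ones, which must occur in distinct rows of $M$ or of $M^\top$. Given the biases, the entries are independent and each equals one with probability at most $\rho$. Since $h\le\rho^{-(D-4)}$,
$$\Pr\big(\mathrm{VCDim}(H(M))>d\big)\le2h^D\big(h\rho^{D-2}\big)^{\binom D2}\le2\rho^{-D(D-4)+D(D-1)}=2\rho^{3D}<0.01 .$$

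Draw the $q$ matrices independently, each conditioned on $\mathrm{VCDim}(H(M))\le d$. Some fixed row is read at most $Q/(qh)$ times in expectation. By Markov's inequality and (5), with probability at least $2/3-0.01$ the algorithm reads at most $100Q/(qh)$ bits of this row and estimates its sum within $4\varepsilon h\le\gamma h/4$.

Now remove the conditioning from the one matrix containing this row. This lowers the probability by at most $0.01$, so it remains above $0.6$. The row is now a $(\rho,\gamma)$-row independent of the rest of the input, which can be simulated. Lemma 6 gives $100Q/(qh)=\Omega(\rho/\gamma^2)$. □

Finally, we show that the condition on degrees in Corollary 1 cannot be dropped.

**Theorem 5.** *For every integer $h\ge13/\varepsilon^2$ there is an $n$ with the following property. On $n$-vertex graphs with minimum degree at least $h$ and $\mathrm{VCDim}(G)\le2$, estimating every $l(v)$ within $\varepsilon$ requires $\Omega(n/\varepsilon^2)$ queries.*

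*Proof.* The grid $\{1,\dots,3h\}^{3h}$ has $q=(3h)^{3h}$ points and $q$ axis-parallel lines, with $3h$ lines through each point. Two lines share at most one point, and any three pairwise collinear points lie on one line.

Take the points as vertices, and give each line $\ell$ a row of $h$ bits. Split $\ell$ into three sets of size $h$, namely $Z_\ell$, $\{y_{\ell j}\}_j$ and $\{y'_{\ell j}\}_j$, and add two new vertices $x_\ell,x'_\ell$. Join every vertex of $Z_\ell$ to $x_\ell$ and to all $y_{\ell j}$. If bit $j$ is one, add the edges $x_\ell y_{\ell j}$ and $x'_\ell y'_{\ell j}$. Otherwise add $x_\ell y'_{\ell j}$ and $x'_\ell y_{\ell j}$.

The graph has $n=3q$ vertices. Its degrees are at least $h$ and do not depend on the bits, and each query reveals at most one bit. By the properties of the grid, the only triangles are $\{x_\ell,z,y_{\ell j}\}$, where $z\in Z_\ell$ and bit $j$ of $\ell$ is one.

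A nonempty common neighborhood of the endpoints of an edge is thus of the form $\{x_\ell\}$, $Z_\ell$, or $\{y_{\ell j}:\text{bit }j\text{ of }\ell\text{ is one}\}$. Two distinct such sets share at most one vertex. In a shattered triple of edges, any two would have distinct common neighborhoods sharing at least two vertices. So $\mathrm{VCDim}(G)\le2$.

The coefficient $l(x_\ell)$ is the sum of the row of $\ell$ divided by $2h-1$. Estimating it within $\varepsilon$ therefore determines that sum within $2\varepsilon h$. Take independent $(1/2,8\varepsilon)$-rows. The averaging argument of Theorem 4(b), now without conditioning, and Lemma 6 give $Q/q=\Omega(1/\varepsilon^2)$. □

## 4 Conclusion

The VC-dimension introduced in [9] governs a polynomial factor in the cost of estimating all local clustering coefficients. On regular graphs of large degree, the query complexity is $\tilde\Theta(n/\varepsilon)$ when the dimension is bounded and $\tilde\Theta(n/\varepsilon^2)$ when it is unrestricted. The saving comes from letting a vertex share each part of its neighborhood with a different representative. Because of the logarithmic factors, it takes effect once $1/\varepsilon$ and $\Delta^{1/d}$ exceed a fixed power of $\log n$.

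Two gaps remain. The optimal exponent of $\Delta$ lies between $1/(d+1)$ and $1/(d-3)$, and we have not determined it. We also do not know whether the running time $\tilde{\mathcal O}(n/\varepsilon^{4/3})$ can be lowered to match the number of queries.
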